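# THE LIMITS OF OVER-RELAXATION IN THE ADAPTIVE INERTIAL FORWARD-BACKWARD-FORWARD METHOD FOR CONVEX MINIMIZATION, WITH AN APPLICATION TO IMAGE INPAINTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kesornprom and Cholamjiak proved the convergence of a projected inertial forward-backward-forward method with adaptive stepsize for relaxation parameters below 1, but ran it with relaxation 2. We determine when that choice is valid, assuming that the projection set contains the minimizers. In an infinite-dimensional Hilbert space, the proximal points converge weakly to a minimizer for all convex problems with an $L$-Lipschitz gradient if and only if the inertial parameters are summable and the first stepsize satisfies $\lambda_1L<1$. In finite dimension at least two, the last condition becomes $\lambda_1L\le1$. If $\lambda_1L$ is unrestricted, the largest constant relaxation that is safe for all problems and all summable inertia is exactly $2/(1+\mu^2)$, where $\mu$ is the constant in the stepsize rule. For quadratic smooth terms, summable inertia and no projection, relaxation 2 is safe for the proximal points with every $\lambda_1$. We apply the results to nuclear norm inpainting.

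**Keywords.** Adaptive stepsize; Convex minimization; Forward-backward-forward method; Over-relaxation; Weak convergence.

## 1. Introduction

Many models in imaging and signal recovery have the form

$$\min_{x\in H}\ F(x):=f(x)+g(x).\tag{1.1}$$

Here $H$ is a real Hilbert space, $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $g:H\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex. We assume that $S=\operatorname{argmin}F$ is nonempty.

Tseng [1] introduced the forward-backward-forward method

$$y_n=\operatorname{prox}_{\lambda g}(x_n-\lambda\nabla f(x_n)),\qquad x_{n+1}=y_n-\lambda(\nabla f(y_n)-\nabla f(x_n)),$$

where $\lambda L<1$. Boţ, Csetnek and Vuong [2] studied relaxed versions, together with an adaptive stepsize that depends on a constant $\mu\in(0,1)$ and does not use $L$. Boţ, Sedlmayer and Vuong [3] added inertia:

$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n)),\\ x_{n+1}&=(1-\rho_n)w_n+\rho_n\big(y_n-\lambda_n(\nabla f(y_n)-\nabla f(w_n))\big).\end{aligned}$$

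They treat monotone inclusions. For constant parameters, their condition is

$$\rho<\frac{2}{1+\mu}\cdot\frac{(1-\theta)^2}{2\theta^2-\theta+1}.$$

Giselsson [4] analyzed Tseng's correction as a relaxed projection onto a half-space, in the tradition of Solodov and Tseng [5]. For (1.1), his results cover every $\rho\in(0,2)$ when $\lambda<1/L$ is constant and there is no inertia.

Kesornprom and Cholamjiak [6] appended a projection onto a closed convex set $\Omega$; see Algorithm 3.1 below. Their theorem assumes $\sum\theta_n<\infty$ and $0<\liminf\rho_n\le\limsup\rho_n<1$. Their inpainting experiments, however, use $\lambda_1=\mu=0.2$ and $\rho=2$, which none of these results covers.

This leads us to ask: *when is $\rho=2$ valid, and how far can one relax when it is not?* At $\rho=2$ the sequence $\{x_n\}$ need not converge. For example, $x_{n+1}=-x_n$ if $f=0$, $g$ is the indicator of $\{0\}$, $\Omega=H$ and $\theta_n=0$. The question therefore concerns the proximal points $y_n$. Assuming $S\subset\Omega$ and writing $\kappa=\lambda_1L$, we prove the following.

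1. Let $\rho_n\equiv2$ and $\dim H\ge2$. Then $\{y_n\}$ converges weakly to a minimizer for all problems and initial points if and only if $\sum\theta_n<\infty$ and either $\kappa<1$, or $\kappa=1$ and $\dim H<\infty$ (Theorem 3.2).
2. With summable inertia, every constant $\rho\in(0,2/(1+\mu^2)]$ is safe for all $\kappa$. For every larger $\rho$, the method without inertia cycles from an open set of initial points on a smooth convex problem in the plane (Theorem 3.3).
3. For fixed $\kappa>1$, no inertia, $\Omega=H$ and $\dim H\ge3$, the relaxation threshold is $2/(1+\mu^2(1-1/\kappa))$ up to an error of at most $2\mu^4/\kappa^2$ (Theorem 3.4).
4. If $f$ is quadratic, $\Omega=H$ and the inertia is summable, then $\{y_n\}$ converges weakly to a minimizer for all $\rho_n\in[1,2]$ and all $\lambda_1$ (Theorem 3.1).

For comparison, the proximal points of the Douglas–Rachford method converge weakly [7], but at relaxation 2 they can oscillate even in finite dimension [8]. Sharp relaxation ranges for an extended Douglas–Rachford method were recently obtained in [9]. Arguments based on nonexpansiveness are not available here. For $g=0$ and $\rho=2$, our step is Runge's midpoint rule, which can expand distances for arbitrarily small stepsizes [10].

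Our estimates with $\sigma=0$ in Section 3 are the half-space argument of [4, 5] with the constant computed for the present setting. Cycles are a standard way to refute convergence [11], and mollified piecewise affine functions are used in [10]. Our infinite-dimensional example starts from Güler's [12].

## 2. Basic Definitions and Lemmas

We write $\rightharpoonup$ for weak convergence, $P_C$ for the projection onto a closed convex set $C$, and $\iota_C$ for its indicator function. We also put

$$D_f(z,w)=f(z)-f(w)-\langle\nabla f(w),z-w\rangle\ge0.$$

**Definition 2.1.** An *$L$-problem* is a triple $(f,g,\Omega)$, where $f$ and $g$ are as in (1.1) and $\Omega$ is a closed convex set with $\emptyset\ne S\subset\Omega$.

The inclusion $S\subset\Omega$ is also used, without being stated, in [6, (3.3)].

Fix $s_0\in S$. Subtracting $\langle\nabla f(s_0),\cdot\rangle$ from $f$ and adding it to $g$ changes neither $F$ nor the iterates, and makes $s_0$ a minimizer of both functions. After adding constants, we may assume in convergence proofs that

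$$f\ge0,\quad g\ge0,\qquad f=g=0\ \text{ and }\ \nabla f=0\ \text{ on }S.\tag{2.1}$$

**Lemma 2.1.** [13] *For all $x,y\in H$,*

$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle,\qquad D_f(x,y)\le\tfrac L2\|x-y\|^2.$$

The next lemma is a standard variant of [6, Lemmas 2.3 and 2.4].

**Lemma 2.2.** *Suppose that, for all large $n$, the numbers $a_n,b_n,\varepsilon_n$ are nonnegative and $a_{n+1}\le a_n-b_n+\varepsilon_n\max\{a_n,a_{n-1}\}$. If $\sum\varepsilon_n<\infty$, then $\{a_n\}$ converges and $\sum b_n<\infty$.*

*Proof.* Since $\max\{a_{n+1},a_n\}\le(1+\varepsilon_n)\max\{a_n,a_{n-1}\}$, the sequence has an upper bound $A$. For large $n$, the nonnegative quantity $a_n+A\sum_{i\ge n}\varepsilon_i$ decreases by at least $b_n$ at step $n$. □

**Lemma 2.3.** [12] (see also [14]) *On every infinite-dimensional Hilbert space there are a proper, lower semicontinuous, convex function $\psi$, minimized at $0$, and a sequence $\xi_{n+1}=\operatorname{prox}_\psi(\xi_n)$ that converges to $0$ weakly but not strongly.*

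The cited examples are in $\ell^2$. The stated form follows by a translation and composition with an orthogonal projection. Firm nonexpansiveness gives $\inf_n\|\xi_n\|>0$ and $\xi_{n+1}-\xi_n\to0$.

## 3. Main Results

We study the following method.

**Algorithm 3.1.** [6]

**Initialization:** Choose $x_0=x_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$, $\theta_n\ge0$ and $\rho_n>0$.

**Step 1.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Put $y_n=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n))$ and

$$z_n=(1-\rho_n)w_n+\rho_n\big(y_n-\lambda_n(\nabla f(y_n)-\nabla f(w_n))\big).$$

**Step 3.** Put $x_{n+1}=P_\Omega(z_n)$.

**Step 4.** Put

$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|y_n-w_n\|}{\|\nabla f(y_n)-\nabla f(w_n)\|}\Big\},$$

where a quotient with zero denominator is read as $+\infty$.

Throughout, $\kappa=\lambda_1L$ and

$$p_n=\lambda_n\nabla f(w_n),\quad q_n=\lambda_n\nabla f(y_n),\quad d_n=p_n-q_n,\quad r_n=w_n-y_n,\quad e_n=r_n-d_n.$$

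Then

$$z_n=w_n-\rho_ne_n,\qquad e_n-q_n=r_n-p_n\in\lambda_n\partial g(y_n).\tag{3.1}$$

Also, $\lambda_{n+1}=\lambda_n$ whenever $\|d_n\|\le\mu\|r_n\|$. For $s\in S$, put $\Gamma_n(s)=\langle e_n,y_n-s\rangle$. For $\kappa\ge1$, put

$$\beta=\frac1\kappa,\qquad b=1-\beta,\qquad\gamma=\frac{b\mu^2}{1-\mu^2+2b\mu^2}.$$

Since $\gamma$ is strictly increasing in $b$ and $b<1$,

$$0\le\gamma<\frac{\mu^2}{1+\mu^2}<\frac12.\tag{3.2}$$

**Lemma 3.1.** *Assume (2.1). The sequence $\{\lambda_n\}$ is nonincreasing with a positive limit. The numbers $\mu_n=\mu\lambda_n/\lambda_{n+1}$ tend to $\mu$, and $\|d_n\|\le\mu_n\|r_n\|$. For $s\in S$,*

$$\Gamma_n(s)\ge\lambda_nF(y_n),\qquad\Gamma_n(s)\ge\langle q_n,y_n-s\rangle\ge\|q_n\|^2/\kappa,\tag{3.3}$$

*and*

$$\langle e_n,d_n\rangle\ge\Big(\frac1{\lambda_nL}-1\Big)\|d_n\|^2.\tag{3.4}$$

*If $\kappa\ge1$, there are $\gamma_n\to\gamma$ such that, for large $n$,*

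$$\langle e_n,d_n\rangle\ge-\gamma_n\|e_n\|^2.\tag{3.5}$$

*Proof.* As in [3], Step 4 gives $\lambda_n\ge\min\{\lambda_1,\mu/L\}$ and the bound on $\|d_n\|$. By (3.1) and convexity,

$$\langle e_n-q_n,y_n-s\rangle\ge\lambda_ng(y_n)\ge0,\qquad\langle q_n,y_n-s\rangle\ge\lambda_nf(y_n).$$

These inequalities and Lemma 2.1 give (3.3) and (3.4).

For (3.5), let $m=\mu_n^2<1$. Substituting $r_n=e_n+d_n$ gives

$$\begin{aligned}0&\le(1-m)\big(\langle d_n,r_n\rangle-\beta\|d_n\|^2\big)+b\big(m\|r_n\|^2-\|d_n\|^2\big)\\&=bm\|e_n\|^2+(1-m+2bm)\langle e_n,d_n\rangle.\qquad\square\end{aligned}$$

For $s\in S$ and $\sigma\in[0,1]$, define

$$V_n(x)=\tfrac12\|x-s\|^2-\sigma\lambda_nf(x),\qquad\Delta_n=V_n(w_n)-V_n(z_n).$$

Since $w_n-s=e_n+d_n+(y_n-s)$ and $p_n=d_n+q_n$, we have the identity

$$\Delta_n=\rho_n\Big[\big(1-\tfrac{\rho_n}2\big)\|e_n\|^2+(1-\sigma)\langle e_n,d_n\rangle+\Gamma_n(s)-\sigma\langle q_n,e_n\rangle\Big]+\sigma\lambda_nD_f(z_n,w_n).\tag{3.6}$$

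**Lemma 3.2.** *Assume (2.1), $\sum\theta_n<\infty$, $\rho_n\le2$, and either $\sigma=0$ or $\Omega=H$. Suppose that, for some $c>0$ and all large $n$,*

$$V_n(w_n)\ge c\|w_n-s\|^2\quad\text{and}\quad\Delta_n\ge0.$$

*Then $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ are bounded, $\{V_n(w_n)\}$ converges, $\sum\Delta_n<\infty$, and $\sum\|w_n-x_n\|<\infty$.*

*Proof.* Since $\operatorname{prox}_{\lambda_ng}(s)=s$, we have $\|y_n-s\|\le(1+\kappa)\|w_n-s\|$. Also $\|e_n\|\le(1+\kappa)\|r_n\|$. Hence there is a constant $C$ with

$$\|x_{n+1}-s\|\le\|z_n-s\|\le C\|w_n-s\|.$$

With $M_n=\max\{\|w_n-s\|,\|w_{n-1}-s\|\}$, it follows that $\|w_{n+1}-x_{n+1}\|\le2C\theta_{n+1}M_n$.

We have $V_n(x_{n+1})\le V_n(z_n)$, because $\sigma=0$ or $\Omega=H$. Moreover,

$$\|\nabla V_{n+1}(x)\|\le(1+\kappa)\|x-s\|,\qquad 0\le f(x)\le\tfrac L2\|x-s\|^2.$$

Therefore, for a constant $C'$,

$$V_{n+1}(w_{n+1})\le V_n(w_n)-\Delta_n+C'(\theta_{n+1}+\lambda_n-\lambda_{n+1})M_n^2.$$

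For large $n$, $cM_n^2\le\max\{V_n(w_n),V_{n-1}(w_{n-1})\}$. Lemma 2.2 shows that $\{V_n(w_n)\}$ converges and $\sum\Delta_n<\infty$. Thus $\{M_n\}$ is bounded, and the other claims follow. □

**Theorem 3.1.** *Apply Algorithm 3.1 to an $L$-problem, with $\sum\theta_n<\infty$ and $0<\inf\rho_n\le\sup\rho_n\le2$. Assume one of the following:*

(a) *$\kappa<1$;*

(b) *$\kappa\ge1$ and $\limsup\rho_n<2(1-\gamma)$;*

(c) *$\kappa\ge1$, $\Omega=H$ and $\limsup\rho_n<2(1-\gamma+\gamma^2/\kappa)$;*

(d) *$\nabla f$ is affine, $\Omega=H$ and $\rho_n\ge1$ for all $n$;*

(e) *$\kappa=1$ and $\dim H<\infty$.*

*Then $\{y_n\}$ converges weakly to a point of $S$, and $\sum(F(y_n)-\min F)<\infty$. If $\limsup\rho_n<2$, then also $x_n-y_n\to0$.*

*Proof.* Assume (2.1). We first verify the hypotheses of Lemma 3.2 for each $s\in S$.

In cases (a) and (e), take $\sigma=0$. By (3.3) and (3.4), each of the three remaining terms in the bracket of (3.6) is nonnegative.

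In case (b), take $\sigma=0$. For large $n$, (3.5) gives

$$\Delta_n\ge\rho_n\big[(1-\tfrac{\rho_n}2-\gamma_n)\|e_n\|^2+\Gamma_n(s)\big],$$

and the coefficient of $\|e_n\|^2$ has a positive lower limit.

In case (c), take $\sigma=2\gamma/\kappa$. By Lemma 2.1, $V_n(x)\ge(\frac12-\gamma)\|x-s\|^2$. For $\delta\in(0,1)$, (3.3) and Young's inequality give

$$\Gamma_n(s)-\sigma\langle q_n,e_n\rangle\ge\delta\Gamma_n(s)-\frac{\gamma^2}{\kappa(1-\delta)}\|e_n\|^2.$$

Hence, for large $n$,

$$\Delta_n\ge\rho_n\Big[\Big(1-\frac{\rho_n}2-(1-\sigma)\gamma_n-\frac{\gamma^2}{\kappa(1-\delta)}\Big)\|e_n\|^2+\delta\Gamma_n(s)\Big].$$

Since $1-(1-\sigma)\gamma-\gamma^2/\kappa=1-\gamma+\gamma^2/\kappa$, the coefficient of $\|e_n\|^2$ has a positive lower limit when $\delta$ is small.

In case (d), take $\sigma=1$. Here $f(x)=\frac12\langle Q(x-s),x-s\rangle$, with $Q$ self-adjoint and positive semidefinite. Young's inequality for this quadratic form gives

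$$\rho_n\langle q_n,e_n\rangle\le\tfrac12\langle q_n,y_n-s\rangle+\tfrac12\lambda_n\rho_n^2\langle Qe_n,e_n\rangle\le\tfrac12\Gamma_n(s)+\lambda_nD_f(z_n,w_n).$$

Thus

$$\Delta_n\ge\rho_n(1-\tfrac{\rho_n}2)\|e_n\|^2+\tfrac12\Gamma_n(s).$$

The form $V_n$ may be indefinite, but the stepsize rule makes it positive along the iterates. Indeed, $\langle q_n,r_n\rangle=\langle d_n,y_n-s\rangle$, so for large $n$,

$$\begin{aligned}2V_n(w_n)&=\|y_n-s\|^2+2\Gamma_n(s)-\langle q_n,y_n-s\rangle+\langle e_n,r_n\rangle\\&\ge\|y_n-s\|^2+(1-\mu_n)\|r_n\|^2\ge\tfrac{1-\mu_n}2\|w_n-s\|^2.\end{aligned}$$

Lemma 3.2 now applies in every case and yields $\sum\Gamma_n(s)<\infty$ for all $s\in S$. By (3.3), $\sum F(y_n)<\infty$. Hence every weak cluster point of the bounded sequence $\{y_n\}$ belongs to $S$.

If $\limsup\rho_n<2$, which is automatic in (b) and (c), the estimates also give $e_n\to0$. Since $(1-\mu_n)\|r_n\|\le\|e_n\|$, we obtain $r_n\to0$ and $x_n-y_n\to0$.

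It remains to show that the weak cluster point is unique. Let $s,s'\in S$. Subtracting the corresponding values $V_n(w_n)$ shows that $\langle w_n,s-s'\rangle$ converges. Also,

$$\langle e_n,s-s'\rangle=\Gamma_n(s')-\Gamma_n(s)\to0.$$

In (a), $d_n\to0$ by (3.4). In (b) and (c), $d_n\to0$ because $r_n\to0$. In (d), $\langle d_n,s-s'\rangle=0$ because $Q(s-s')=0$. So in these four cases $\langle y_n,s-s'\rangle$ converges. If $s$ and $s'$ are weak cluster points of $\{y_n\}$, this forces $s=s'$.

Consider (e). If some $\lambda_n<\lambda_1$, then (3.4) again gives $d_n\to0$, and the same argument applies. Otherwise $\lambda_n\equiv1/L$. The limit $\ell(s)=\lim\|w_n-s\|$ exists for every $s\in S$.

Let $(w,y)$ be a cluster point of $\{(w_n,y_n)\}$. Then $y\in S$. Along the subsequence, $d_n\to p:=\nabla f(w)/L$ and $e_n\to e:=w-y-p$. Since $\langle e_n,d_n\rangle\to0$ and $\Gamma_n(s)\to0$,

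$$\langle e,p\rangle=0,\qquad\langle e,y-s\rangle=0\quad(s\in S).$$

Lemma 2.1 gives $\langle p,w-s\rangle\ge\|p\|^2$, that is, $\langle p,y-s\rangle\ge0$. Hence $\langle w-y,y-s\rangle\ge0$ for all $s\in S$, so $y=P_S(w)$. As $\ell(s)=\|w-s\|$, the point $y$ is the unique minimizer of $\ell$ on $S$. It therefore does not depend on the subsequence. □

We turn to necessity. Multiplying $f$ and $g$ by $\lambda_1$ and dividing the stepsizes by $\lambda_1$ leaves the iterates unchanged. In all counterexamples we may thus take $\lambda_1=1$ and $L=\kappa$. An example extends to a larger space by adding coordinates on which $f$, $g$ and $\Omega$ do not depend.

**Theorem 3.2.** *Let $\dim H\ge2$ and $\rho_n\equiv2$. Fix $\mu\in(0,1)$, $\lambda_1,L>0$ and $\{\theta_n\}\subset[0,\infty)$. The following are equivalent:*

(i) *For every $L$-problem and every initial point, $\{y_n\}$ converges weakly to a point of $S$.*

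(ii) *$\sum\theta_n<\infty$, and either $\lambda_1L<1$, or $\lambda_1L=1$ and $\dim H<\infty$.*

*Proof.* Theorem 3.1(a) and (e) show that (ii) implies (i). We treat the three ways in which (ii) can fail.

**Case 1: $\sum\theta_n=\infty$.** In $\mathbb R^2$, take

$$f=0,\qquad g=\iota_{[0,\infty)\times\{0\}},\qquad\Omega=\{(t,v):|v|\le t\},\qquad x_1=(1,-1).$$

Then $x_2=(1,1)$. We claim that $x_n=t_n(1,(-1)^n)$, where $t_1=t_2=1$ and $t_{n+1}=(1+\theta_n)t_n$ for $n\ge2$. If this holds up to $n\ge2$, then $w_n=(A_n,(-1)^nB_n)$ with

$$t_n\le A_n=t_n+\theta_n(t_n-t_{n-1})\le B_n=t_n+\theta_n(t_n+t_{n-1}).$$

So $y_n=(A_n,0)$ and $z_n=(A_n,(-1)^{n+1}B_n)$. The projection of $z_n$ onto $\Omega$ is $\frac12(A_n+B_n)(1,(-1)^{n+1})$, which proves the claim. Thus $\|y_n\|\ge t_n\to\infty$.

The other two cases use a coordinate that keeps Step 4 from reducing the stepsize. Suppose that a real coordinate $v$ enters the problem only through a summand $\iota_{\{0\}}(v)$ of $g$. The $v$-coordinates of the iterates then satisfy

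$$v_{n+1}=-\big(v_n+\theta_n(v_n-v_{n-1})\big),\qquad v_0=v_1.$$

For $n\ge1$ their signs alternate and their moduli do not decrease. The $v$-coordinate of $r_n$ is $-v_{n+1}$. Hence

$$\|r_n\|\ge|v_1|\quad\text{for all }n.\tag{3.7}$$

**Case 2: $\kappa>1$.** In $\mathbb R^2$, take

$$f(t,v)=\tfrac\kappa2t^2,\qquad g(t,v)=\iota_{\{0\}}(v),\qquad\Omega=[-1,1]\times\mathbb R,\qquad x_1=(1,\kappa^2/\mu).$$

Here $S=\{0\}$. Suppose that $\lambda_n=1$ and that $x_n$ and $x_{n-1}$ have first coordinate 1. Then $y_n=(1-\kappa,0)$ and $d_n=(\kappa^2,0)$, so $\lambda_{n+1}=1$ by (3.7). The first coordinate of $z_n$ is $1+2\kappa(\kappa-1)>1$, so that of $x_{n+1}$ is 1. By induction, $y_n=(1-\kappa,0)\notin S$ for all $n$.

**Case 3: $\kappa=1$, $\dim H=\infty$ and $\sum\theta_n<\infty$.** Write $H=\mathbb R^2\oplus H_0\oplus\mathbb R$. Take $\psi$ and $\{\xi_n\}$ on $H_0$ from Lemma 2.3, and let $\delta=\inf\|\xi_n\|>0$. Choose $\eta>0$ with $\eta\prod_{i\ge1}(1+2\theta_i)\le\delta/3$. After discarding finitely many terms of $\{\xi_n\}$, we may assume $\|\xi_{n+1}-\xi_n\|\le\eta$ for all $n\ge1$. Set $a_0=a_1=\xi_0=\xi_1$ and

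$$\hat a_n=a_n+\theta_n(a_n-a_{n-1}),\qquad a_{n+1}=\operatorname{prox}_\psi(\hat a_n).$$

The numbers $E_n=\|a_n-\xi_n\|+\eta$ satisfy $E_0=E_1=\eta$ and

$$E_{n+1}\le\|\hat a_n-\xi_n\|+\eta\le E_n+\theta_n(E_n+E_{n-1}).$$

By induction, $\|\hat a_n-\xi_n\|\le\delta/3$. Thus $\{\hat a_n\}$ is bounded, $\|\hat a_n\|\ge2\delta/3$, and its weak cluster points have norm at most $\delta/3$.

Consequently, neither $\{\hat a_n\}$ nor the sequence of unit vectors $c_n=\hat a_n/\|\hat a_n\|$ has a strongly convergent subsequence. Choose a subsequence $\{c_{n_k}\}$ whose mutual distances are at least some $\varepsilon>0$. Define

$$\phi_n=\tfrac12\inf_k\|c_n-c_{n_{2k}}\|\in[0,1],\qquad\zeta_n=\|\hat a_n\|(\cos\phi_n,\sin\phi_n)\in\mathbb R^2.$$

We have $\phi_{n_{2k}}=0$ and $\phi_{n_{2k+1}}\ge\varepsilon/2$, so $\{\zeta_n\}$ does not converge. Also $|\phi_n-\phi_j|\le\frac12\|c_n-c_j\|$.

Consider the closed convex cone

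$$K=\{(\zeta,a)\in\mathbb R^2\oplus H_0:\ \langle\hat a_n,a\rangle\le\langle\zeta_n,\zeta\rangle\ \text{for all }n\}.$$

Since $\operatorname{prox}_\psi$ is firmly nonexpansive and fixes $0$, both $\hat a_j$ and $a_{j+1}$ lie in the closed ball with center $\hat a_j/2$ and radius $\|\hat a_j\|/2$. Every $a$ in this ball satisfies

$$\langle c_n,a\rangle\le\|\hat a_j\|\frac{1+\langle c_n,c_j\rangle}2=\|\hat a_j\|\Big(1-\frac{\|c_n-c_j\|^2}4\Big)\le\|\hat a_j\|\cos(\phi_n-\phi_j).$$

Multiplying by $\|\hat a_n\|$ shows that $(\zeta_j,\hat a_j)$ and $(\zeta_j,a_{j+1})$ belong to $K$. The $n$-th constraint is active at $(\zeta_n,\hat a_n)$, and its outer normal is $(-\zeta_n,\hat a_n)$. Therefore

$$P_K(0,2\hat a_n)=(\zeta_n,\hat a_n),\qquad(\zeta_n,a_{n+1})\in K.\tag{3.8}$$

Take $\Omega=H$ and

$$f(\zeta,a,v)=\tfrac12\operatorname{dist}((\zeta,a),K)^2,\qquad g(\zeta,a,v)=\psi(a)+\iota_{\{0\}}(v).$$

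Then $\nabla f$ is 1-Lipschitz and $0\in S$. Start at $x_1=(0,2a_1,v_1)$, where $\mu v_1\ge\sqrt2\sup_n\|\hat a_n\|$.

Suppose that $\lambda_n=1$ and $x_i=(0,2a_i,v_i)$ for $i\le n$. By (3.8),

$$y_n=(\zeta_n,a_{n+1},0),\qquad q_n=0,\qquad d_n=(-\zeta_n,\hat a_n,0).$$

Hence $x_{n+1}=2(y_n+d_n)-w_n=(0,2a_{n+1},v_{n+1})$, and $\lambda_{n+1}=1$ by (3.7). These formulas therefore hold for all $n$. Since $\{\zeta_n\}\subset\mathbb R^2$ does not converge, $\{y_n\}$ does not converge weakly. □

The adaptive rule is intended for unknown $L$, when no bound on $\kappa$ is available. The next theorem gives the exact relaxation limit in that situation.

**Theorem 3.3.** *Fix $\mu\in(0,1)$ and $\lambda_1>0$.*

(i) *Let $\sum\theta_n<\infty$ and $0<\inf\rho_n\le\sup\rho_n\le2/(1+\mu^2)$. For every $L$, every $L$-problem and every initial point, $\{x_n\}$ and $\{y_n\}$ converge weakly to the same minimizer.*

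(ii) *Let $\theta_n\equiv0$ and $\rho_n\equiv\rho>2/(1+\mu^2)$. There is a convex $f\in C^\infty(\mathbb R^2)$ with a Lipschitz gradient and a minimizer such that, for $g=0$, $\Omega=\mathbb R^2$ and a nonempty open set of initial points, $\{x_n\}_{n\ge1}$ and $\{y_n\}_{n\ge1}$ have period two and stay outside $S$.*

*Proof.* By (3.2), $2/(1+\mu^2)<2(1-\gamma)$ for every $\kappa\ge1$. So (i) follows from Theorem 3.1(a) and (b).

For (ii), put $\varepsilon=2/\rho-1\in(-1,\mu^2)$. There are $\eta\in(0,1)$ and $a>0$ with

$$0<\varepsilon+\eta<a^2,\qquad(\varepsilon+\eta)^2+a^2<\mu^2\big((1-\eta)^2+a^2\big).\tag{3.9}$$

To see this, first take $\eta=\max\{0,-\varepsilon\}$ and $a^2=\varepsilon+\eta$. The last inequality then reads $\varepsilon(1+\varepsilon)<\mu^2(1+\varepsilon)$ if $\varepsilon\ge0$, and $0<\mu^2(1+\varepsilon)^2$ otherwise. Both are true, so a small perturbation gives (3.9).

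Let

$$f_0(t,v)=\max\{(1+\varepsilon)|t|,\ (1-\eta)|t|+av\}.$$

By (3.9), $f_0$ is affine near $(\pm1,a)$ with gradient $(\pm(1-\eta),a)$. It is also affine near $(\pm\eta,0)$, with gradient $(\pm(1+\varepsilon),0)$.

Let $f$ be the convolution of $f_0$ with a nonnegative radial mollifier of sufficiently small support. Then $f$ is smooth and convex, $\nabla f$ is Lipschitz, and the gradients near these four points are unchanged. Since $f_0=(1+\varepsilon)|t|$ for $v\le0$, symmetry gives $\nabla f(0,-1)=0$. Thus $S\ne\emptyset$.

For all small $h\in\mathbb R^2$, a step with $\lambda_n=1$ from $x_n=(\pm1,a)+h$ gives

$$y_n=(\pm\eta,0)+h,\qquad x_{n+1}=x_n-\rho\nabla f(y_n)=(\mp1,a)+h.$$

The last inequality of (3.9) says that $\|d_n\|<\mu\|r_n\|$, so the stepsize remains 1. The gradient of $f$ is nonzero at all these points. □

We next describe the transition between the limits $2$ and $2/(1+\mu^2)$. Let $\theta_n\equiv0$ and $\Omega=H$. Define $\rho^*(\mu,\kappa)$ as the supremum of those $R$ for which every constant $\rho\in(0,R)$ makes $\{y_n\}$ converge weakly to a minimizer, for all initial points and all $L$-problems with $\lambda_1L=\kappa$.

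**Theorem 3.4.** *Let $\dim H\ge3$. If $\kappa\le1$, then $\rho^*(\mu,\kappa)=2$. If $\kappa>1$, then*

$$\frac2{1+\mu^2(1-1/\kappa)}-\frac{2\mu^4}{\kappa^2}\ \le\ 2\Big(1-\gamma+\frac{\gamma^2}\kappa\Big)\ \le\ \rho^*(\mu,\kappa)\ \le\ \frac2{1+\mu^2(1-1/\kappa)}.$$

*Proof.* For $\kappa\le1$, Theorem 3.1(a) and (b) cover all $\rho<2$. For $\rho>2$, the choice $f=0$, $g(t)=|t|$, $x_1=\rho/2$ gives $y_n=(-1)^{n-1}(\rho/2-1)$. Hence $\rho^*=2$.

Let $\kappa>1$. The middle inequality is Theorem 3.1(c). Put $k=1/(1+b\mu^2)$ and $j=1-k$. Then $b/j=\mu^{-2}+b$ and $b/\gamma=\mu^{-2}-1+2b=b/j-\beta$. It follows that

$$\gamma-j=\frac{\beta j\gamma}b,\qquad\frac jb-\gamma=\frac jb\,\beta(1-\gamma)>0.\tag{3.10}$$

Since $\gamma\le\mu^2$ and $j/b\le\mu^2$,

$$k-(1-\gamma+\beta\gamma^2)=\beta\gamma\Big(\frac jb-\gamma\Big)\le\beta^2\mu^4.$$

This is the first inequality.

For the last inequality, we construct a cycle in $\mathbb R^3$ with $\rho=2k$. Set

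$$e=(1,0,0),\quad q=\Big(\gamma,\sqrt{j\gamma/b-\gamma^2},0\Big),\quad p=\Big(0,0,\sqrt{k\gamma/b}\Big),\quad y=q-je.$$

With $T=\operatorname{conv}\{p,q,-q\}$, define

$$f(x)=\max_{u\in T}\Big\{\langle u,x\rangle-\frac\beta2\|u\|^2\Big\},\qquad g=\iota_{\mathbb Ry}.$$

The function $f$ is convex, and $\nabla f(x)=P_T(\kappa x)$ is $\kappa$-Lipschitz. Since $0\in T$, we have $f\ge0=f(0)$, so $0\in S$. Moreover, $\nabla f(x)=u$ if and only if $u\in T$ maximizes $\langle\cdot,x-\beta u\rangle$ over $T$.

The vector $y-\beta q=bq-je$ is orthogonal to both $p$ and $q$. Also,

$$\langle p,bp\pm ke\rangle=k\gamma=|\langle q,bp\pm ke\rangle|.$$

Therefore

$$\nabla f(\pm y)=\pm q,\qquad\nabla f(p\pm ke)=p.$$

By (3.10),

$$\langle ke-y,y\rangle=\langle e-q,q-je\rangle=\gamma-j-\frac{\beta j\gamma}b=0,$$

so $P_{\mathbb Ry}(\pm ke)=\pm y$. A step with $\lambda_n=1$ from $x_n=p\pm ke$ thus gives

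$$y_n=\pm y,\qquad d_n=p\mp q,\qquad e_n=\pm e,\qquad x_{n+1}=p\mp ke.$$

Here $\|d_n\|^2=\gamma/b$ and $\|r_n\|^2=1-2\gamma+\gamma/b=\gamma/(b\mu^2)$. Hence the stepsize remains 1. Finally, $F(\pm y)=\frac\beta2\|q\|^2>0$, so $\{y_n\}$ alternates between two points outside $S$. □

**Remark 3.1.** For $\mu=0.2$ and no inertia, the bound in [3] is $\rho<5/3$. Theorem 3.3 gives the exact bound $\rho\le25/13\approx1.923$, and Theorem 3.4 gives $1.9604\le\rho^*(0.2,2)\le1.9608$.

Every step of the cycles above satisfies $\|d_n\|\le\mu\|r_n\|$. They therefore persist if Step 4 is replaced by backtracking from $\lambda_1$ with this acceptance test.

## 4. Application to Image Inpainting

Let $H=\mathbb R^{M\times N}$ with the Frobenius norm, and let $\mathcal P$ set the missing pixels to zero. The model in [6] is

$$\min_{x\in H}\ \tfrac12\|\mathcal P(x-x^\circ)\|^2+\tau\|x\|_*,\tag{4.1}$$

where $x^\circ$ is the image, $\tau>0$, and $\|\cdot\|_*$ is the nuclear norm. Here $L=1$, and $S\neq\emptyset$ by coercivity.

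Since $\nabla f$ is constant on $S$, the residual $R=\mathcal P(x^\circ-s)$ does not depend on $s\in S$. Optimality gives $\|R\|_2\le\tau$ and $\langle R,s\rangle=\tau\|s\|_*$, where $\|\cdot\|_2$ is the spectral norm. Define

$$Z=\{h\in H:\ \mathcal Ph=0,\ \|R+h\|_2\le\tau,\ \|R-h\|_2\le\tau\}.$$

**Theorem 4.1.** *Apply Algorithm 3.1 to (4.1) with $\rho_n\equiv2$, $\sum\theta_n<\infty$ and $\Omega\supset S$.*

(i) *If $\lambda_1\le1$ or $\Omega=H$, then $y_n\to\bar x$ for some $\bar x\in S$.*

(ii) *If $\lambda_1\le\mu$ and $\Omega=H$, then there is $h\in Z$ with*

$$x_n=\bar x+(-1)^n\lambda_1h+o(1).$$

(iii) *In the setting of (ii), let $\theta_n\equiv0$ and $Z\ne\{0\}$. Then $h\ne0$ for a nonempty open set of initial points.*

*Moreover, $Z\ne\{0\}$ whenever more than $k(M+N-k)$ pixels are missing, where $k$ is the number of singular values of $R$ equal to $\tau$.*

*Proof.* Part (i) follows from Theorem 3.1(a), (d) and (e).

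For (ii), we have $\lambda_n\equiv\lambda:=\lambda_1<1$. The proof of Theorem 3.1 gives $d_n=\lambda\mathcal Pr_n\to0$. Under (2.1), $g$ becomes $\tau\|\cdot\|_*-\langle R,\cdot\rangle$. By the duality of the nuclear and spectral norms, every $u\in Z$ satisfies

$$|\langle u,x\rangle|\le g(x)\le F(x)\quad(x\in H),\qquad\langle u,d_n\rangle=0.\tag{4.2}$$

Put $h_n=(-1)^n(x_n-\bar x)/\lambda$. Since $x_{n+1}+w_n=2(y_n+d_n)$,

$$h_{n+1}-h_n=\frac{(-1)^{n+1}}\lambda\big(2(y_n-\bar x)+2d_n+x_n-w_n\big)\to0.\tag{4.3}$$

By (3.1), $\|R+(r_n-p_n)/\lambda\|_2\le\tau$. Here $p_n=d_n+q_n\to0$, $r_n/\lambda=(-1)^nh_n+o(1)$ and $\mathcal Pr_n\to0$. Using these facts at $n$ and $n+1$, together with (4.3), shows that every cluster point of the bounded sequence $\{h_n\}$ lies in $Z$.

By (4.2), (4.3), $\sum F(y_n)<\infty$ and $\sum\|x_n-w_n\|<\infty$, the sequence $\langle h_n,u\rangle$ converges for each $u\in Z$. For two cluster points $h,h'$, the difference $h-h'$ is thus orthogonal to both $h$ and $h'$. Hence $h=h'$, which proves (ii).

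For (iii), fix $s\in S$ and $0\ne u\in Z$, and put $u_n=(-1)^n\lambda u$. By (3.6) with $\sigma=0$, (3.3), (3.4) and (4.2),

$$\|x_{n+1}-s-u_{n+1}\|^2-\|x_n-s-u_n\|^2\le-4\lambda F(y_n)+4\langle y_n,u_n\rangle\le0.$$

If $\|x_1-s-u_1\|<\lambda\|u\|$, then for all $n$,

$$\|x_{n+1}-x_n\|\ge2\big(\lambda\|u\|-\|x_1-s-u_1\|\big)>0.$$

Hence $h\ne0$.

Finally, let the columns of $U$ and $W$ be the left and right singular vectors of $R$ for the value $\tau$. The matrices $u$ with $U^{\mathsf T}u=0$ and $uW=0$ form a subspace of codimension $k(M+N-k)$. Under the stated condition, it meets $\ker\mathcal P$ nontrivially. The other singular values of $R$ are less than $\tau$, so all sufficiently small elements of this intersection belong to $Z$. □

The values $\lambda_1=\mu=0.2$ and $\rho=2$ of [6] are therefore justified for summable inertia and $\Omega\supset S$, provided that $y_n$ is taken as the restored image. The iterate $x_n$ can keep oscillating on the missing pixels.

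## 5. Conclusion

For projection sets that contain the minimizers, and in dimension at least two, we found necessary and sufficient conditions for the proximal points of the adaptive inertial forward-backward-forward method to converge at relaxation 2. We also showed that $2/(1+\mu^2)$ is the exact relaxation limit for summable inertia when $\lambda_1L$ is unrestricted.

Two questions are not settled here. Theorem 3.4 does not give the exact value of $\rho^*(\mu,\kappa)$ for finite $\kappa>1$. Our proof that summable inertia is necessary uses the projection step, so it does not determine the admissible inertia when $\Omega=H$.

## References

[1] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431-446.

[2] R.I. Boţ, E.R. Csetnek, P.T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, European J. Oper. Res. 287 (2020), 49-60.

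[3] R.I. Boţ, M. Sedlmayer, P.T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, J. Mach. Learn. Res. 24 (2023); arXiv:2003.07886.

[4] P. Giselsson, Nonlinear forward-backward splitting with projection correction, SIAM J. Optim. 31 (2021), 2199-2226.

[5] M.V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities, SIAM J. Control Optim. 34 (1996), 1814-1830.

[6] S. Kesornprom, P. Cholamjiak, A new relaxed inertial forward-backward-forward method for solving the convex minimization problem with applications to image inpainting, Appl. Set-Valued Anal. Optim. 5 (2023), 439-450.

[7] B.F. Svaiter, On weak convergence of the Douglas–Rachford method, SIAM J. Control Optim. 49 (2011), 280-287.

[8] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834, 2014.

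[9] M. Santamaria, Sharp convergence of extended Douglas–Rachford splitting with variable relaxation, arXiv:2611.29137, 2026.

[10] J.M. Sanz-Serna, K.C. Zygalakis, Contractivity of Runge–Kutta methods for convex gradient systems, SIAM J. Numer. Anal. 58 (2020), 2079-2092.

[11] B. Goujaud, A. Dieuleveut, A. Taylor, Counter-examples in first-order optimization: a constructive approach, IEEE Control Syst. Lett. 7 (2023), 2485-2490.

[12] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403-419.

[13] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[14] H.H. Bauschke, E. Matoušková, S. Reich, Projection and proximal point methods: convergence results and counterexamples, Nonlinear Anal. 56 (2004), 715-738.
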